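# Score-based generative models are self-correcting: sharp robustness to corrupted and heavy-tailed scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a score-based generative model (SGM) can be made robust to a learned score that is arbitrarily wrong on part of its inputs and only $L^p$-accurate on the rest, where $1\le p\le2$. The mechanism is *self-correction*. The true score at one point is, up to a negligible error, a fixed linear combination of its values at logarithmically many noisier points, and each of these points follows the training distribution. A median of such combinations repairs the network without retraining. If the corrupted set has mass $\eta$ and the remaining $L^p$ error is $\zeta$, the corrected sampler has total variation error $\tilde O(L\eta+L^{1/p-1/2}\zeta)$. Here $L$ is an effective Lipschitz constant of the *true* score. It equals $1$ for log-concave data and is always bounded by the intrinsic dimension, up to logarithms. The ambient dimension enters only through logarithms, and the learned score need only be measurable. Both powers of $L$ are optimal among all algorithms. In contrast, the uncorrected reverse diffusion can fail on a Gaussian target at $\eta=\tilde O(1/d)$. The proof rests on dimension-free Bernstein estimates of arbitrary order for the Hamilton–Jacobi–Bellman equation of the log-density.

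## 1 Introduction

SGMs [2, 3] generate samples by running a diffusion whose drift is a learned score. Mimikos-Stamatopoulos, Zhang and Katsoulakis [1] studied their robustness as a problem of model-form uncertainty quantification (UQ): given a neighborhood of the true score, how far can the generated distribution be from the data? Their Wasserstein uncertainty propagation theorem pairs the score error with the gradient of a solution of the Kolmogorov backward equation. A Bernstein estimate bounds that gradient in terms of the square root of the Lipschitz constant of the learned score. They suggest that this PDE approach may be sharper than arguments based on Girsanov's theorem.

For $L^2$ errors, Girsanov's theorem already gives a total variation bound with no regularity factor [4]. The pairing in [1] says more, because a bounded gradient can be paired with an $L^1$ error. Each method, however, excludes a network with rare and severe failures. The first needs a small second moment, and the second needs a regular network. This leaves a basic question: *how robust can score-based generation be when the network has neither property?*

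We answer it up to logarithmic factors. Let $s(t,\cdot)$ be the score at noise variance $t$ and let $Z$ be a standard Gaussian vector. We prove that

$$
s(t,y)\approx\sum_{0<|j|\le m}c_j\,s\big(t+j^2v,\;y+j\sqrt v\,Z\big),\qquad c_j=(-1)^{j+1}\binom{2m}{m+j}\Big/\binom{2m}{m},\tag{1.1}
$$

for typical $y$, with $m$ logarithmic in the dimension and $v$ as large as $t/(L\,\mathrm{polylog}\,d)$. If $y$ is a noised data point, then so is every point on the right, at the stated noise level. Formula (1.1) therefore exchanges one possibly faulty evaluation for several random ones.

### Contributions

- **Local correctability** (Theorem 3.1). Formula (1.1) holds for every compactly supported data distribution.
- **Uncertainty propagation beyond $L^2$** (Theorem 3.2). A sampler with polylogarithmic overhead per step tolerates arbitrary corruption together with $L^p$ error. Its error is linear in both.
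- **Optimality** (Theorem 3.4 and Proposition 3.5). No algorithm has a better power of $L$ in either term. The usual reverse diffusion can be worse by a power of $d$, even with clipping.
- **Higher-order Bernstein estimates** (Proposition A.2). An operator-norm bound on $\nabla s$ controls every matrix flattening of the higher derivatives of $s$, with no factor of the dimension.

### Related work

Standard guarantees assume a small $L^2$ score error [4, 5, 7]. Recent work identifies $L^2$ errors that do less harm than path-space bounds predict [14, 15]. Exceptional sets appear in [6, 8], where a union bound keeps the sampler away from them. Such an argument tolerates a corrupted mass of the order of the inverse number of score calls. The call counts in these works are polynomial in $d$. So is the count $\tilde O(\sqrt{dL})$ of [7] for full-dimensional data under an operator-norm Lipschitz condition. To our knowledge, neither a tolerance free of powers of $d$ nor the sharp dependence on an $L^p$ error with $p<2$ was known.

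Correcting a polynomial by finite differences along a random line is a classical idea [16, 17]. It has been used to remove backdoors from predictors whose target is close to a polynomial [18]. The new point here is that scores admit such a correction if the noise level moves with the line. Other polynomial approximations of scores are used for acceleration: along the probability flow in [9], and across noise levels at a fixed location in [10]. Known higher-order score estimates under shape constraints have dimension-dependent constants, while first-order ones can be dimension-free [12, 13].

The evolution of cumulants that we use is familiar from stochastic localization and heat-flow calculus [20, 21]. Bounding a tensor network by ordering it as a composition of operators follows an idea of Mingo and Speicher [22]. Our lower bound uses the sharp decoding transition of a code, in the spirit of [11, 23].

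## 2 Background and notation

Let $\pi$ be supported in the centered ball of radius $R$ in $\mathbb R^d$. Let $X\sim\pi$ and $Y_t=X+B_t$, with $B$ an independent Brownian motion. Write $\rho_t$ for the density of $Y_t$ and $s=\nabla\log\rho_t$. We use $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|F(t)\|_q$ for the norm of $F(t,\cdot)$ in $L^q(\rho_t)$. The constants $c,C$ are universal.

Given $Y_t=y$, the process $\bar Y_r=Y_{t-r}$ solves $d\bar Y_r=s(t-r,\bar Y_r)\,dr+dW_r$ [24]. Its Kolmogorov backward operator is

$$
\mathcal G=-\partial_t+\tfrac12\Delta+s\cdot\nabla .
$$

The log-density solves the Hamilton–Jacobi–Bellman (HJB) equation $\partial_t\log\rho=\frac12\Delta\log\rho+\frac12|\nabla\log\rho|^2$. Differentiation and integration by parts give

$$
\mathcal Gs=0,\qquad \frac{d}{dt}\mathbb EF(t,Y_t)=-\mathbb E\,\mathcal GF(t,Y_t),\qquad \mathcal G(FG)=F\mathcal GG+G\mathcal GF+\nabla F\cdot\nabla G.\tag{2.1}
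$$

If $\psi_0$ is bounded, then $\psi(r,y)=\mathbb E[\psi_0(Y_t)\mid Y_r=y]$ solves $\mathcal G\psi=0$ for $r>t$. For any solution of $\mathcal G\phi=0$, the Leibniz rule gives

$$
\mathcal G\nabla^k\phi=-\sum_{\emptyset\ne J\subset\{1,\dots,k\}}\ \sum_{l=1}^d(\nabla_Js_l)\,(\partial_l\nabla_{J^c}\phi),\tag{2.2}
$$

where $\nabla_J$ takes the derivatives in the slots $J$.

Since $\pi$ has compact support, $s$ has linear growth. The spatial derivatives of $s$ and $\psi$ are bounded, locally uniformly in time. This justifies the uses of Itô's formula and of differentiation under expectations below.

**Parameters.** Fix an early stopping time $0<\epsilon\le R^2$, an accuracy $\delta\in(0,1/2]$, and $T=R^2/\delta^2$. Let $L\ge1$ and the integer $K$ satisfy

$$
K\ge C_1\log\frac{dLT}{\epsilon},\qquad \sup_{\epsilon/2\le t\le2T}\big\|\,t\,\|\nabla s(t)\|_{\rm op}\big\|_{q_*}\le L,\qquad q_*=C_0K^5.\tag{H}
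$$

Set

$$
m=2K,\qquad \kappa=\frac{c_0}{LK^8},\qquad\theta=m^2\kappa .
$$

Here $C_0,C_1$ are large universal constants and $c_0$ is a small one.

**Remark 2.1 (Size of $L$).** Condition (H) does not restrict $\pi$. Let $\mathcal N$ be the number of balls of radius $\sqrt\epsilon$ needed to cover its support, and put $d_\star=\min(d,\log\mathcal N)$. By Proposition A.4, (H) always holds with $K\asymp\log(dT/\epsilon)$ and $L=C(d_\star+K^5)$. For log-concave $\pi$ it holds with $L=1$.

## 3 An uncertainty quantification approach to corrupted scores

### 3.1 Sources of error

Let $\hat s$ be any measurable vector field on $[\epsilon,2T]\times\mathbb R^d$. On this set define the normalized error and the training measure

$$
\operatorname{err}(t,y)=\sqrt t\,|\hat s(t,y)-s(t,y)|,\qquad \nu(dt,dy)=\rho_t(y)\,dy\,\frac{dt}{t}.
$$

The measure $\nu$ has total mass $\log(2T/\epsilon)$, and $\int\operatorname{err}^2d\nu$ is the explicit score-matching objective. For $p\in[1,2]$, call $\hat s$ **$(\eta,\zeta,p)$-accurate** if there is a set $\mathcal B$ with

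$$
\nu(\mathcal B)\le\eta,\qquad\int_{\mathcal B^c}\operatorname{err}^p\,d\nu\le\zeta^p .
$$

The sampler does not know $\mathcal B$, and the values of $\hat s$ on $\mathcal B$ are unrestricted. Our bound also accounts for the reference distribution and for time discretization.

### 3.2 Self-correction theorem

**Theorem 3.1 (Local correctability).** *Assume (H). Let $t\in[\epsilon,T]$ and $0\le v\le\kappa t$, and let $Z\sim N(0,I)$ be independent of $Y_t$. Then*

$$
\sqrt t\;\mathbb E\Big|s(t,Y_t)-\sum_{0<|j|\le m}c_j\,s(t+j^2v,Y_t+j\sqrt vZ)\Big|\le C\sqrt{KdL}\;e^{-K}.
$$

**The corrected score.** A *trial* at $(t,y)$ draws $v$ uniformly from $[0,\kappa t]$ and $Z\sim N(0,I)$, and returns

$$
\sum_{0<|j|\le m}c_j\,\hat s(t+j^2v,\,y+j\sqrt vZ).
$$

Run $8K$ independent trials. Around each result, find the smallest closed ball that contains more than half of the results. Let $\tilde s(t,y)$ be a result whose ball has least radius. This is the metric median of [19].

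**The corrected sampler.** Put

$$
n=\big\lceil2K\max(1/\theta,\,dK/\delta^2)\big\rceil,\qquad 1+\alpha=(T/\epsilon)^{1/n},\qquad t_k=T(1+\alpha)^{-k}.
$$

Start from $y_0\sim N(0,TI)$ and take the usual denoising steps, with fresh randomness at each:

$$
y_{k+1}=y_k+\frac{\alpha t_k\,\tilde s(t_k,y_k)+\sqrt{\alpha t_k}\,Z_k}{1+\alpha},\qquad Z_k\sim N(0,I).\tag{3.1}
$$

Let $m_g$ be the law of $y_n$. Each step makes $32K^2$ calls to $\hat s$, all of which can run in parallel. The sampler does not depend on $\eta$, $\zeta$ or $p$.

### 3.3 Robustness under corruption and $L^p$ errors

**Theorem 3.2 (Uncertainty propagation).** *Assume (H). If $\hat s$ is $(\eta,\zeta,p)$-accurate with $1\le p\le2$, then*

$$
\mathrm{TV}(m_g,\rho_\epsilon)\le C\delta+CK^8\Big(\underbrace{L\,\eta}_{\text{corruption}}+\underbrace{L^{\frac1p-\frac12}\,\zeta}_{L^p\text{ error}}\Big).\tag{3.2}
$$

Remark 2.1 gives the following consequence, where $\tilde O$ hides powers of $\log(dT/\epsilon)$.

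**Corollary 3.3.** *For every $\pi$, the corrected sampler attains error*

$$
O(\delta)+\tilde O\big((1+d_\star)\,\eta+(1+d_\star)^{1/p-1/2}\,\zeta\big).
$$

*For log-concave $\pi$ it attains error $O(\delta)+\tilde O(\eta+\zeta)$, even when $p=1$.*

At $p=1$, (3.2) has the square-root dependence on regularity found in [1], but the regularity is now that of the data rather than the network. At $p=2$ and $\eta=0$, it recovers the Girsanov bound up to logarithms.

A Wasserstein bound follows directly. After projection onto the ball of radius $R$, the generated law is within Wasserstein-1 distance $\sqrt{d\epsilon}+2R\,\mathrm{TV}(m_g,\rho_\epsilon)$ of $\pi$.

### 3.4 Optimality

**Theorem 3.4 (Lower bound for all samplers).** *Let $L$ be sufficiently large, $d\ge L$, $R=1$, $\epsilon=2/L$ and $\zeta\in(0,1)$. In each case below there are two distributions $\pi_\pm$ and one field $\hat s$. Both distributions satisfy $t\|\nabla s(t,y)\|_{\rm op}\le L$ for all $y$ and all $t\ge\epsilon/2$.*

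1. *For given $p\in[1,2]$, the field $\hat s$ is $(0,\zeta,p)$-accurate for both distributions, and every probability measure $\mu$ satisfies*
$$
\max_\pm\mathrm{TV}(\mu,\rho^\pm_\epsilon)\ge c\min\Big\{1,\ \Big(\frac{L}{\log^2L}\Big)^{\frac1p-\frac12}\zeta\Big\}.
$$
2. *The field $\hat s$ is $(\eta,\zeta,2)$-accurate for both distributions with $\eta=C\log^2L/(L\zeta^2)$, and every $\mu$ satisfies $\max_\pm\mathrm{TV}(\mu,\rho^\pm_\epsilon)\ge1/8$.*

Thus neither power of $L$ in (3.2) can be lowered, even with unlimited computation and full knowledge of $\hat s$. Taking $L=d$ shows that the optimal amplification of an $L^p$ error over arbitrary data is $d^{1/p-1/2}$, up to logarithms.

**Proposition 3.5 (The uncorrected diffusion fails).** *Let $d$ be large, $\pi=\delta_0$ and $\epsilon=1$, so that $\rho_t=N(0,tI)$ and $L=1$. There is a field $\hat s$ with $\operatorname{err}\le\sqrt d$ everywhere that equals $s$ outside a set of $\nu$-mass $C\log^2d/d$. The reverse diffusion with drift $\hat s$, started from $\rho_T$, is at total variation distance at least $1-2/d$ from $\rho_t$ for every $t\in[1,3/2]$.*

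The error here has the typical size of the true score, so clipping at that scale does not remove it. Its $L^p$ norm is $\tilde O(d^{1/2-1/p})$. On the same input, the corrected sampler has error $O(\delta)+\tilde O(1/d)$.

## 4 Regularity theory of HJB equations enables self-correction

We outline the proof of Theorem 3.1. The aim is to show that $\lambda\mapsto s(t+\lambda^2,Y_t+\lambda Z)$ is close to a polynomial of low degree. Since $|Z|\approx\sqrt d$, a direct Taylor estimate loses a factor $\sqrt d$ with every derivative. We must lose it only once.

### 4.1 A norm in which Bernstein estimates close

A *flattening* of a tensor divides its slots into a nonempty set of inputs and a nonempty set of outputs, and views the tensor as a linear map. Let $\|\cdot\|_\flat$ be the largest operator norm of a flattening, and put $N_k=\|\nabla^ks\|_\flat$ for $k\ge1$.

Each term of (2.2) joins two tensors along exactly one slot. The norm $\|\cdot\|_\flat$ is submultiplicative under this operation (Lemma A.1). Bernstein's method can therefore be iterated. If $\|\nabla s\|_{\rm op}\le\Lambda$ on a time window of length $1/\Lambda$, then at the end of that window

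$$
N_k\le a_k\Lambda^{(k+1)/2},\qquad a_k:=16^{k-1}(k!)^2.\tag{4.1}
$$

Proposition A.2 proves the version for moments that (H) requires. We will use

$$
a_{k+1}=16(k+1)^2a_k,\qquad\sum_{i=1}^k\binom ki a_i\,a_{k-i+1}\le k^2a_k.\tag{4.2}
$$

The inequality holds because $i!\,(k-i+1)!\le k!$, so each summand is at most $ka_k$.

### 4.2 The backward equation gives regularity in the noise level

Time derivatives produce Laplacians and terms $s\cdot\nabla$, which are large in high dimension. We test against a solution $\psi$ of the Kolmogorov backward equation, as in [1]. Each time derivative then becomes an application of $\mathcal G$, and (2.2) contains neither kind of large term. What remains is a sum of compositions of flattenings, each applied to a single tensor of norm $\sqrt d$.

## 5 Proofs of main results

### Theorem 3.1

Put $\Lambda=4L/t$ and $h=\theta t$, so that $\Lambda h=16c_0K^{-6}$. For $0\le i<K$ define

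$$
f_i(u,y)=\mathbb E_Z\,\nabla^is(t+u,\,y+\sqrt uZ).
$$

We first prove that, for $0<u\le1/\Lambda$,

$$
\mathbb E|\partial_u^Kf_i(u,Y_t)|\le\sqrt d\;a_i\Lambda^{(i+1)/2}\Big(256\,(3K)^4\sqrt{\Lambda/u}\Big)^K.\tag{5.1}
$$

**Step 1: duality.** Let $\psi_0$ take values in $(\mathbb R^d)^{\otimes(i+1)}$ with $|\psi_0|\le1$, and let $\psi(r,y)=\mathbb E[\psi_0(Y_t)\mid Y_r=y]$. Then

$$
\mathbb E\langle f_i(u,Y_t),\psi_0(Y_t)\rangle=\mathbb E\langle\nabla^is,\psi\rangle(t+u,Y_{t+u}).
$$

By (2.1), the left side of (5.1) equals

$$
\sup_{|\psi_0|\le1}\big|\mathbb E\,\mathcal G^K\langle\nabla^is,\psi\rangle(t+u,Y_{t+u})\big|.
$$

**Step 2: circuits.** A *gate of order $k\ge1$* applies a flattening of $\nabla^ks$ to some slots of a tensor, acts as the identity on the other slots, and permutes the slots. Its operator norm is at most $N_k$. A *circuit* is a scalar function

$$
\pm\big\langle\nabla^j\psi,\ G_b\cdots G_1\mathbf I\big\rangle,
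$$

where $\mathbf I\in\mathbb R^d\otimes\mathbb R^d$ is the identity tensor and $G_l$ is a gate of order $k_l$. Define its *size* and *weight* by

$$
S=j+1+\sum_l(k_l+1),\qquad w=16a_j\,u^{-j/2}\prod_la_{k_l}\Lambda^{(k_l+1)/2}.
$$

Since $|\mathbf I|=\sqrt d$, the circuit is bounded by $\sqrt d\,|\nabla^j\psi|\prod_lN_{k_l}$. Suppose that $j\le K$, all $k_l\le2K$, and $b+1\le4K$. Then Proposition A.2 and Hölder's inequality bound its expected absolute value at time $t+u$ by $\sqrt d\,w$.

By the product rule in (2.1), applying $\mathcal G$ to a circuit gives three kinds of terms.

- *$\mathcal G$ acts on a gate of order $k$.* By (2.2) and Lemma A.1, each resulting term replaces this gate by two consecutive gates, of orders $|J|$ and $k-|J|+1$. By (4.2), the total weight is at most $k^2\Lambda w$.
- *$\mathcal G$ acts on $\nabla^j\psi$.* Each term of (2.2) appends a gate with inputs $J$ and one output, and replaces $j$ by $j-|J|+1$. Since $\Lambda u\le1$, the total weight is at most $j^2\Lambda w$.
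- *One derivative acts on each of two factors, and the two new slots are contracted.* Make the new slot an output of the earlier gate and an input of the later factor. Intermediate gates leave it unchanged, so the result is a circuit. If the factors have orders $k$ and $k'$, its weight is at most $256(k+1)^2(k'+1)^2\sqrt{\Lambda/u}\;w$.

Here we used $\Lambda\le\sqrt{\Lambda/u}$. Summing, $\mathcal G$ turns a circuit of size $S$ and weight $w$ into circuits of size $S+2$ with total weight at most $256S^4\sqrt{\Lambda/u}\;w$. It adds at most one gate and raises each order by at most one.

For $i\ge1$, the function $\langle\nabla^is,\psi\rangle$ is a circuit with one gate, of size $i+2$ and weight $a_i\Lambda^{(i+1)/2}$. For $i=0$, we have $\mathcal G\langle s,\psi\rangle=\langle\nabla s,\nabla\psi\rangle$. This is a circuit of size $4$ and weight $16\Lambda u^{-1/2}=256\,a_0\Lambda^{1/2}\sqrt{\Lambda/u}$.

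In the $K$ applications of $\mathcal G$, the size before each application is at most $3K$. The final circuits satisfy the restrictions needed for Hölder's inequality. This proves (5.1).

**Step 3: polynomial approximation.** Let $P_i(\cdot,y)$ be the Taylor polynomial of $f_i(\cdot,y)$ of degree $K-1$ at the point $u=h$. For $0\le u\le h$,

$$
\int_u^h\frac{(r-u)^{K-1}}{(K-1)!}\,r^{-K/2}\,dr\le\frac{2h^{K/2}}{K!}.
$$

The singularity in (5.1) is therefore harmless. Using $K!\ge(K/e)^K$ and taking $c_0$ small, we get

$$
\mathbb E|f_i(u,Y_t)-P_i(u,Y_t)|\le2\sqrt d\,a_i\Lambda^{\frac{i+1}2}\big(CK^3\sqrt{\Lambda h}\big)^K\le2\sqrt d\,a_i\Lambda^{\frac{i+1}2}e^{-K}.\tag{5.2}
$$

The same choice of $c_0$ ensures $a_i(\Lambda h)^{i/2}\le e^{-i}$ for $0\le i\le K$.

Let $g(\lambda)=s(t+\lambda^2,Y_t+\lambda Z)$ for $|\lambda|\le\sqrt h$. Its Hermite expansion in $Z$ is

$$
g(\lambda)=\sum_{i\ge0}\frac{\lambda^i}{i!}\,f_i(\lambda^2,Y_t)[H_i(Z)],
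$$

where $H_i$ is the $i$-th Hermite tensor. Recall that $\mathbb E_Z|U[H_i(Z)]|^2\le i!\,|U|^2$ for every tensor $U$.

The terms with $i\ge K$ have total squared $L^2$ norm at most $\mathbb E|\nabla_Z^Kg|^2/K!$. Since $|\nabla^Ks|\le\sqrt d\,N_K$, Proposition A.2 bounds their $L^2$ norm by $\sqrt{d\Lambda}\,e^{-K}$. In the remaining terms, replace $f_i$ by $P_i$ to obtain

$$
P(\lambda)=\sum_{i<K}\frac{\lambda^i}{i!}\,P_i(\lambda^2,Y_t)[H_i(Z)].
$$

This random polynomial has degree at most $3K-3<2m$. By (5.2),

$$
\sup_{|\lambda|\le\sqrt h}\mathbb E|g(\lambda)-P(\lambda)|\le5\sqrt{d\Lambda}\,e^{-K}.
$$

The central difference of order $2m$ annihilates $P$, so $P(0)=\sum_{j\ne0}c_jP(j\sqrt v)$. All nodes satisfy $j^2v\le h$, and

$$
1+\sum_{j\ne0}|c_j|=4^m\Big/\binom{2m}m\le2\sqrt m.\tag{5.3}
$$

The theorem follows from the triangle inequality. ∎

### Theorem 3.2

The choice of $n$ gives $\alpha\le\min(\theta,\delta^2/(dK))$, $n\alpha\le2K$ and $n\le CK^7dL/\delta^2$. Since $T/\epsilon\ge\delta^{-2}$, taking $C_1$ large ensures

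$$
n\sqrt{KdL}\,e^{-K}\le\delta.\tag{5.4}
$$

**Step 1: one corrected evaluation.** For a function $F\ge0$, put

$$
\mathcal AF(t,y)=\mathbb E\Big[\int_t^{(1+\theta)t}F(r,Y_r)\,\frac{dr}r\ \Big|\ Y_t=y\Big].
$$

The noise level of the $j$-th query in a trial is uniform on $[t,t+j^2\kappa t]$. Given that level $r$, its location has the law of $Y_r$ given $Y_t=y$. Using $r\le2t$ and $2\sum_{j\ne0}j^{-2}<7$, we obtain

$$
\sum_{j\ne0}\mathbb E\,F(t+j^2v,\,y+j\sqrt vZ)\le\frac7\kappa\,\mathcal AF(t,y).\tag{5.5}
$$

Let $F_0=\mathbf 1_{\mathcal B}$ and $F_1=\operatorname{err}^p\mathbf 1_{\mathcal B^c}$. Let $\Gamma(t,y)$ be $\sqrt t$ times the expected error of a trial that uses the true score.

Suppose that $\mathcal AF_0(t,y)\le\kappa/84$. By (5.5) and Markov's inequality, each of the following events has probability at least $11/12$:

- no query lies in $\mathcal B$;
- every query has $F_1\le84\,\mathcal AF_1(t,y)/\kappa$;
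- the same trial with the true score has error at most $12\,\Gamma(t,y)/\sqrt t$.

By (5.3), with probability at least $3/4$ the trial is within $\varrho(t,y)/\sqrt t$ of $s(t,y)$, where

$$
\varrho=2\sqrt m\,(84\,\mathcal AF_1/\kappa)^{1/p}+12\,\Gamma .
$$

Call such a trial good. By Hoeffding's inequality, more than half of the $8K$ trials are good, except with probability $e^{-K}$. In that case the selected ball has radius at most $2\varrho/\sqrt t$ and contains a good trial. Hence

$$
\sqrt t\,|\tilde s(t,y)-s(t,y)|\le3\varrho(t,y).\tag{5.6}
$$

**Step 2: maximal inequalities along the true path.** Evaluate the corrected score at the points $(t_k,Y_{t_k})$ of the true noising process, with independent trial randomness. Let $\mathcal F_t=\sigma(Y_r:r\le t)$. By the Markov property,

$$
\mathcal AF(t,Y_t)\le\mathbb E\Big[\int_\epsilon^{2T}F(r,Y_r)\frac{dr}r\ \Big|\ \mathcal F_t\Big].
$$

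The right side is a nonnegative martingale with mean $\int F\,d\nu$. Doob's inequality gives

$$
\mathbb P\Big(\max_k\mathcal AF(t_k,Y_{t_k})>x\Big)\le\frac1x\int F\,d\nu.\tag{5.7}
$$

Apply this to $F_0$. It follows that (5.6) holds at every step, outside an event of probability at most $84\eta/\kappa+ne^{-K}$.

Next let $U_k=\mathcal AF_1(t_k,Y_{t_k})$ and

$$
V=\max_kU_k+\frac\alpha\theta\sum_kU_k .
$$

Each time $r$ lies in at most $3\theta/\alpha$ of the intervals $[t_k,(1+\theta)t_k]$, so the second term has mean at most $3\zeta^p$. Together with (5.7), this gives $\mathbb P(V>x)\le8\zeta^p/x$. Since $p\le2$,

$$
\alpha\sum_kU_k^{2/p}\le\big(\max_kU_k\big)^{2/p-1}\,\alpha\sum_kU_k\le\theta V^{2/p}.
$$

Put $\mathcal E_1=\alpha\sum_kt_k|\tilde s-s|^2(t_k,Y_{t_k})$. When (5.6) holds at every step,

$$
\sqrt{\mathcal E_1}\le MV^{1/p}+36\sum_k\Gamma(t_k,Y_{t_k}),\qquad M=CK^{3/2}\kappa^{\frac12-\frac1p}.
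$$

The last sum has mean at most $C\delta$, by Theorem 3.1 and (5.4). Since $p\ge1$, we have $\mathbb P(MV^{1/p}>x)\le8M\zeta/x$. Integrating over $\delta\le x\le1$ and using $\log(1/\delta)\le K$ gives

$$
\mathbb E\min(1,\sqrt{\mathcal E_1})\le C\Big(\delta+\frac\eta\kappa+K^{5/2}\kappa^{\frac12-\frac1p}\zeta\Big).\tag{5.8}
$$

**Step 3: propagation to the output.** Use the time variable $\gamma=1/t$ and the process $\xi_\gamma=\gamma Y_{1/\gamma}$, which is $\gamma X$ plus a Brownian motion. In its own filtration,

$$
d\xi_\gamma=D_\gamma\,d\gamma+dW_\gamma,\qquad\xi_0=0,\qquad D_\gamma=\mathbb E[X\mid\xi_\gamma]=Y_t+t\,s(t,Y_t).
$$

Let $\gamma_k=1/t_k$. In these variables, (3.1) is the same equation with drift $0$ on $[0,\gamma_0)$ and drift $y_k+t_k\tilde s(t_k,y_k)$ on $[\gamma_k,\gamma_{k+1})$.

Include the trial randomness in the initial $\sigma$-field. Conditionally on it, both path laws are equivalent to Wiener measure. Their likelihood ratio is $\exp(\mathcal M-\mathcal E/2)$. Here $\mathcal M$ is the stochastic integral of the drift difference along the true path, and $\mathcal E$ is its quadratic variation.

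Stop $\mathcal M$ when its quadratic variation reaches $1$. The Burkholder–Davis–Gundy inequality then gives the standard localized estimate (compare [25])

$$
\mathrm{TV}(m_g,\rho_\epsilon)\le\mathbb E\big(1-e^{\mathcal M-\mathcal E/2}\big)_+\le\mathbb E\min\big(1,|\mathcal M|+\tfrac12\mathcal E\big)\le C\,\mathbb E\min(1,\sqrt{\mathcal E}).\tag{5.9}
$$

By the triangle inequality,

$$
\sqrt{\mathcal E}\le\frac R{\sqrt T}+\sqrt{\mathcal E_0}+\sqrt{\mathcal E_1},\qquad\mathcal E_0=\sum_k\int_{\gamma_k}^{\gamma_{k+1}}|D_\gamma-D_{\gamma_k}|^2\,d\gamma .
$$

The process $D$ is a martingale, and $\mu_k:=\mathbb E|X-D_{\gamma_k}|^2\le d/\gamma_k$. Summation by parts gives

$$
\mathbb E\,\mathcal E_0\le\alpha\sum_k\gamma_k(\mu_k-\mu_{k+1})\le\alpha d(1+n\alpha)\le3\delta^2.
$$

Finally, $R/\sqrt T=\delta$. Substituting (5.8) and $\kappa=c_0/(LK^8)$ into (5.9) proves (3.2). ∎

### Theorem 3.4

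**Construction.** Let $N$ be the largest even integer at most $e^{L/32}$. Choose unit vectors $x_1,\dots,x_N$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, because $N^2e^{-d/8}<1$. Every distribution on these points has $t\nabla s=\operatorname{Cov}(X\mid Y_t)/t-I$, whose norm is at most $L$ for $t\ge1/L$.

Let $\pi_0$ be uniform on these points. Expectations below refer to $\pi_0$, and $w_j(t,y)$ denotes the posterior probability of $x_j$. Choose signs $\chi_j$ with $\chi_{2i}=-\chi_{2i-1}$, and define

$$
\varphi=\sum_j\chi_jw_j,\qquad I_p=\int_\epsilon^\infty\mathbb E\big(\sqrt t\,|\nabla\varphi(t,Y_t)|\big)^p\,\frac{dt}t.
$$

Since $\mathcal G\varphi=0$ and $|\varphi|\le1$, applying (2.1) to $\varphi^2$ gives $I_2\le1$. We claim that the signs can be chosen so that

$$
I_1\le C\,\frac{\log L}{\sqrt L}.\tag{5.10}
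$$

**Proof of (5.10).** With $\bar x=\sum_jw_jx_j$, we have

$$
\nabla\varphi=\frac1t\sum_j\chi_jw_j(x_j-\bar x),\qquad|x_j-\bar x|\le2(1-w_j).
$$

Average over independent signs for the pairs and substitute $\beta=t^{-1/2}$. The average of $I_1$ is at most

$$
C\int_0^{\sqrt{L/2}}\mathbb E\Big(\sum_jw_j^2(1-w_j)^2\Big)^{1/2}d\beta\le C\int_0^{\sqrt{L/2}}\Big(\frac1L+\mathbb E\big[(1-w_X)\mathbf 1_{\{w_X>L^{-2}\}}\big]\Big)d\beta.\tag{5.11}
$$

Here we separated the indices with $w_j\le L^{-2}$, and $w_X$ is the posterior probability of the true point.

Let $\beta_1^2=\frac12\log N$, and first take $\beta\le\beta_1$. For each $y$, at most $L^2$ indices have $w_j>L^{-2}$. The likelihood ratio of $N(x_j,\beta^{-2}I)$ to $N(0,\beta^{-2}I)$ has second moment $e^{\beta^2}$. By Cauchy–Schwarz,

$$
\mathbb P(w_X>L^{-2})\le\big(e^{\beta^2}L^2/N\big)^{1/2}\le LN^{-1/4}.
$$

This is exponentially small in $L$.

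For $\beta\ge\beta_1$, realize all observations as $X+Z/\beta$ with a single $Z$. Then $w_X=1/(1+O(\beta))$, where

$$
O(\beta)=\sum_{x_j\ne X}\exp\Big(\beta\langle Z,x_j-X\rangle-\tfrac12\beta^2|x_j-X|^2\Big).
$$

All distances $|x_j-X|$ are at least $1$. Thus $O(\lambda\beta)\le O(\beta)^\lambda e^{-\lambda(\lambda-1)\beta^2/2}$ for $\lambda\ge1$. Equivalently, $\beta^{-1}\log O(\beta)+\beta/2$ is nonincreasing.

Consider the first $\beta\ge\beta_1$ at which $O\le L^2$. Within a further distance $4\log L/\beta_1$, the odds satisfy $O\le1$. At distance $x$ beyond that point, $O\le e^{-\beta_1x/2}$. So for every $X$ and $Z$,

$$
\int_{\beta_1}^\infty(1-w_X)\mathbf 1_{\{w_X>L^{-2}\}}\,d\beta\le\frac{4\log L+2}{\beta_1}.
$$

Since $\beta_1\asymp\sqrt L$, (5.11) proves the claim.

**Conclusion.** For $0<b\le1/2$, let $\pi_\pm(\{x_j\})=(1\pm b\chi_j)/N$, and let $\hat s$ be the score of $\pi_0$. Then

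$$
\rho_t^\pm=\rho_t^0\,(1\pm b\varphi),\qquad s_\pm-\hat s=\pm\frac{b\nabla\varphi}{1\pm b\varphi}.
$$

At time $\epsilon$, nearest-neighbor decoding under $\pi_0$ fails with probability at most $Ne^{-L/16}\le1/4$. Hence $\mathbb E|\varphi(\epsilon,Y_\epsilon)|\ge1/2$ and $\mathrm{TV}(\rho_\epsilon^+,\rho_\epsilon^-)\ge b/2$. Every $\mu$ is at distance at least $b/4$ from one of the two.

By Hölder's inequality, $I_p\le I_1^{2-p}I_2^{p-1}$. For either distribution,

$$
\int\operatorname{err}^p\,d\nu\le2b^p\,I_1^{2-p}.
$$

Taking $b=\min\{1/2,\ c\,\zeta\,(L/\log^2L)^{1/p-1/2}\}$ proves part 1.

For part 2, take $b=1/2$, so that $\int\operatorname{err}\,d\nu\le I_1$. The set $\mathcal B=\{\operatorname{err}>\zeta^2/I_1\}$ satisfies $\nu(\mathcal B)\le I_1^2/\zeta^2$ and $\int_{\mathcal B^c}\operatorname{err}^2d\nu\le\zeta^2$. Now use (5.10). ∎

### Proposition 3.5

We trap a few coordinates near a fine lattice. Set

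$$
k=\lceil\log_2d\rceil,\qquad b=\sqrt{\frac d{32k}},\qquad\ell=\frac{32\log d}b,\qquad\tau=\frac\ell{2b}.
$$

Let $\omega(x)=\operatorname{dist}(x,\ell\mathbb Z)$ and $A=\{y:\omega(y_i)\le\ell/8\text{ for all }i\le k\}$. For large $d$ and $t\in[1,2]$, we have $\rho_t(A)\le2^{-k}\le1/d$. Define

$$
\mathcal B=\Big\{(t,y):\ 1\le t\le2,\ \ \max_{i\le k}|y_i|\le2b,\ \ \text{and either }t\ge2-\tau\text{ or }y\in A\Big\}.
$$

On $\mathcal B$, replace the $i$-th coordinate of $s$ by $-2b\,\omega'(y_i)$ for each $i\le k$. Then $\operatorname{err}\le4b\sqrt{2k}=\sqrt d$, and $\nu(\mathcal B)\le\tau+1/d\le C\log^2d/d$.

Consider the scalar diffusion $dU_r=-2b\,\omega'(U_r)\,dr+dW_r$ with $U_0\sim N(0,2)$. Put $F_r=\cosh(b\,\omega(U_r))$. The function $\cosh(b\,\omega)$ is smooth apart from concave corners. By the Itô–Tanaka formula, the drift of $F$ is at most

$$
\tfrac12b^2\cosh(b\omega)-2b^2\sinh(b\omega)\le-b^2F+2b^2 .
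$$

Therefore $\mathbb EF_\tau\le2+e^{-b^2\tau}\cosh(b\ell/2)\le3$. Moreover, $F_r+2b^2(1-r)$ is a nonnegative supermartingale on $[\tau,1]$, so

$$
\mathbb P\Big(\sup_{\tau\le r\le1}\omega(U_r)\ge\ell/8\Big)\le\frac{3+2b^2}{\cosh(4\log d)}\le Cd^{-3}.
$$

Off this event, $\sup_{r\le1}|U_r|\le|U_0|+2\ell+\sup_{r\le\tau}|W_r|$. For large $d$, this is below $2b$ except with probability $d^{-3}$.

Take $k$ independent copies of $U$, let the other coordinates follow the true reverse diffusion, and set $t=2-r$. With probability at least $1-1/d$, this process stays in $\mathcal B$ for all $t\in[1,2]$. On such paths its drift agrees with $\hat s$, so the two Girsanov densities agree there. The diffusion driven by $\hat s$ therefore lies in $A$ throughout $[1,2-\tau]$ with probability at least $1-1/d$. Since $\rho_t(A)\le1/d$, the claim follows. ∎

## 6 Discussion: PDE regularity as error correction

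### 6.1 The role of the noising process

In [1], diffusion smooths the test functions and so limits the effect of a score error. Here it also makes the score redundant, since its values across space and noise levels satisfy the linear relations (1.1).

This redundancy can remove an error entirely. The term $L\eta$ in (3.2) arises only from points where a trial meets $\mathcal B$ with probability greater than $1/12$. If there are no such points, the proof gives (3.2) without that term.

### 6.2 A connection to likelihood-free inference

One motivation of [1] is trustworthy posterior sampling. Suppose that (H) holds uniformly for a family of posteriors. Because (3.2) is linear in $\eta$ and $\zeta$, it can be averaged over the observation. An amortized conditional score then needs to be $(\eta,\zeta,p)$-accurate only under the joint law of parameters and observations for the expected total variation error to satisfy (3.2).

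### 6.3 Limitations

The powers of $K$ and the constants are not optimized, and the sampler needs an upper bound on $L$. The lower bound for corruption allows a small $L^2$ error outside $\mathcal B$. We have not determined the optimal power of $L$ when the score is uniformly accurate outside $\mathcal B$, or when $p<1$.

## Appendix A. Technical results

### A.1 HJB estimates of arbitrary order

**Lemma A.1.** *Let $U\cdot V$ be the contraction of two tensors, each of order at least two, along one slot. Every flattening of $U\cdot V$ is a composition of a flattening of $U$ and a flattening of $V$, each tensored with an identity, up to permutations of slots. In particular, $\|U\cdot V\|_\flat\le\|U\|_\flat\|V\|_\flat$.*

*Proof.* Both tensors have a free slot, and the flattening has at least one input and one output. So one tensor has a free input and the other has a free output. Say these are $U$ and $V$, respectively. Apply $U$ first, with the contracted slot among its outputs. Then apply $V$, with that slot among its inputs. ∎

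**Proposition A.2 (Bernstein estimates).** *Assume (H). Let $t\in[\epsilon,T]$, $\Lambda=4L/t$ and $0<u\le1/\Lambda$. Let $\psi(r,y)=\mathbb E[\psi_0(Y_t)\mid Y_r=y]$, where $\psi_0$ is tensor-valued and $|\psi_0|\le1$. Then*

$$
\|N_k(t+u)\|_{4K^2}\le a_k\Lambda^{(k+1)/2}\quad(1\le k\le2K),\qquad\|\nabla^j\psi(t+u)\|_{4K}\le16\,a_j\,u^{-j/2}\quad(0\le j\le K).
$$

*Proof.* Put $Q=8K^3$. We run one induction twice, first in Case I and then in Case II.

| | $\phi$ | $\Phi_k$ | $r_0$ | $\iota$ | $q_k$ | range |
|---|---|---|---|---|---|---|
| I | $s$ | $N_k$ | $t+u-1/\Lambda$ | $1$ | $Q/\max(1,k-1)$ | $1\le k\le2K$ |
| II | $\psi/16$ | $\lvert\nabla^k\phi\rvert$ | $t$ | $0$ | $4K^2/\max(1,k)$ | $0\le k\le K$ |

For $r=r_0+\sigma$ with $0<\sigma\le1/\Lambda$, condition (H) gives $\|N_1(r)\|_{q_*}\le\Lambda/2$. Define

$$
x_k=\sup_{0<\sigma\le1/\Lambda}\sigma^{(k+\iota)/2}\,\|\Phi_k(r_0+\sigma)\|_{q_k}.
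$$

It suffices to prove $x_k\le a_k$. The base cases are $x_1\le1=a_1$ in Case I and $x_0\le1/16=a_0$ in Case II.

**Step 1: a crude bound.** Write $Y_r=X+\sqrt rZ$. The tensor $(-\sqrt r)^{k+1}\nabla^ks$ is the conditional cumulant of $Z$ of order $k+1$ given $Y_r$, with $I$ subtracted when $k=1$. Similarly, write $Y_r=Y_t+\sqrt\sigma Z$ in Case II. Then $(-\sqrt\sigma)^k\nabla^k\psi$ is the joint conditional cumulant of $\psi_0(Y_t)$ and $k$ copies of $Z$.

By the moment–cumulant formula, these cumulants have norm at most $(k+1)^{k+1}$ times the conditional moment of $|Z|$ of order $k+1$ or $k$, respectively. Now use conditional Jensen, the bound $(\mathbb E|Z|^q)^{1/q}\le\sqrt{d+q}$, and $d\le e^K$. In both cases,

$$
\sigma^{(k+\iota)/2}\,\|\Phi_k(r)\|_{2Q}\le e^{CK^2}.\tag{A.1}
$$

In particular, $x_k$ is finite.

**Step 2: the commutator.** By (2.2) and Lemma A.1, the norm of $\mathcal G\nabla^k\phi$ is at most

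$$
B_k=\sum_{i=1}^k\binom kiN_i\,\Phi_{k-i+1}.
$$

The norm is $\|\cdot\|_\flat$ in Case I and $|\cdot|$ in Case II. We claim that if $x_i\le a_i$ for all $i<k$, then

$$
\sigma^{(k+\iota)/2+1}\,\|B_k(r)\|_{q_k}\le2k^2\max(x_k,a_k).\tag{A.2}
$$

This is trivial for $k=0$. For $k\ge1$, first consider the product $N_1\Phi_k$. It occurs at $i=1$, and also at $i=k$ in Case I. The moment bound on $N_1$ gives

$$
\|N_1\mathbf 1_{\{N_1>\Lambda\}}\|_{2Q}\le\Lambda\,2^{-q_*/(2Q)}=\Lambda\,2^{-C_0K^2/16}.
$$

Split according to whether $N_1\le\Lambda$, and use (A.1) and $\sigma\Lambda\le1$. For $C_0$ large,

$$
\sigma^{(k+\iota)/2+1}\,\|N_1\Phi_k\|_{q_k}\le x_k+1\le2\max(x_k,a_k).
$$

Every other product $N_i\Phi_{k-i+1}$ has weighted norm at most $a_ia_{k-i+1}$, by Hölder's inequality. In Case I this uses $1/q_i+1/q_{k-i+1}=1/q_k$ for $2\le i\le k-1$. In Case II it uses the conclusion of Case I and $1/(4K^2)+1/q_{k-i+1}\le1/q_k$ for $i\ge2$. Summing with (4.2) proves (A.2).

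**Step 3: gaining one derivative.** Start the reverse diffusion at $(r,y)$ and run it for a time $\tau<\sigma$. Write $\mathbb E_y$ for its expectation and $F[z]=F(r-z,\bar Y_z)$. For a tensor field $F$, Itô's formula and Itô's isometry give

$$
\int_0^\tau\mathbb E_y\big|\nabla F[z]\big|^2dz\le\mathbb E_y\Big|F[\tau]-\int_0^\tau\mathcal GF[z]\,dz\Big|^2 .
$$

Itô's formula for $\nabla F$ gives, for each $z\le\tau$,

$$
|\nabla F(r,y)|\le\mathbb E_y\big|\nabla F[z]\big|+\mathbb E_y\int_0^\tau\big|\mathcal G\nabla F[z']\big|\,dz'.
$$

Average the second inequality over $z$ and apply the first.

In Case II, take $F=\nabla^k\phi$. In Case I, take $F=(\nabla^ks)\Theta$, where the constant unit tensor $\Theta$ fills between $1$ and $k$ slots. The supremum of $|\nabla F(r,y)|$ over $\Theta$ covers all flattenings of the symmetric tensor $\nabla^{k+1}s$ that have at least two outputs. The others are transposes of these. In both cases,

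$$
\Phi_{k+1}(r,y)\le\tau^{-1/2}\Big(\mathbb E_y\Big(\Phi_k[\tau]+\int_0^\tau B_k[z]\,dz\Big)^2\Big)^{1/2}+\mathbb E_y\int_0^\tau B_{k+1}[z]\,dz .
$$

The reverse diffusion carries $\rho_r$ to $\rho_{r-z}$. For $q=q_{k+1}\ge2$, Jensen's and Minkowski's inequalities give

$$
\|\Phi_{k+1}(r)\|_q\le\tau^{-1/2}\Big(\|\Phi_k(r-\tau)\|_q+\int_0^\tau\|B_k(r-z)\|_q\,dz\Big)+\int_0^\tau\|B_{k+1}(r-z)\|_q\,dz.\tag{A.3}
$$

**Step 4: induction.** Assume $x_i\le a_i$ for $i\le k$, and choose $\tau=\sigma/(8(k+1)^2)$. Replacing $\sigma$ by $\sigma-\tau$ changes each weight in (A.3) by a factor of at most $2$. Multiply (A.3) by $\sigma^{(k+1+\iota)/2}$ and apply (A.2). This gives

$$
x_{k+1}\le\sqrt8\,(k+1)\big(2a_k+\tfrac12a_k\big)+\tfrac12\max(x_{k+1},a_{k+1})\le\tfrac12a_{k+1}+\tfrac12\max(x_{k+1},a_{k+1}).
$$

Since $x_{k+1}$ is finite, $x_{k+1}\le a_{k+1}$. ∎

**Remark A.3.** Suppose that $t>1/\Lambda$ and $\|\nabla s\|_{\rm op}\le\Lambda$ on $[t-1/\Lambda,t]\times\mathbb R^d$. Then Case I works with supremum norms and without the splitting in Step 2. Finiteness of $x_k$ follows from compact support. This proves (4.1) at time $t$, pointwise and for every $k\ge1$.

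### A.2 The effective Lipschitz constant

**Proposition A.4.** *For $t\ge\epsilon/2$ and $q\ge1$,*

$$
\big\|\,t\,\|\nabla s(t)\|_{\rm op}\big\|_q\le C(d_\star+q).
$$

*If $\pi$ is log-concave, then $t\|\nabla s\|_{\rm op}\le1$ everywhere.*

Bounds of this type are known [7]. We include a proof for completeness.

*Proof.* We have $t\nabla s=\operatorname{Cov}(X\mid Y_t)/t-I\succeq-I$. If $\pi$ is log-concave, then so is $\rho_t$, and $\nabla s\preceq0$.

In general, $\|\operatorname{Cov}(X\mid Y_t)\|_{\rm op}\le\mathbb E[|X-Y_t|^2\mid Y_t]$. This gives the bound $C(d+q)$.

For the covering bound, let $X'$ be a conditionally independent copy of $X$ given $Y_t$. Partition the support into $\mathcal N$ cells, each contained in a ball of radius $\sqrt\epsilon$. For a cell $A$, let $\rho_A$ be the density of $Y_t$ on the event $\{X\in A\}$. Suppose that the centers of $A$ and $A'$ are more than $2\sqrt\epsilon+2x\sqrt t$ apart. Splitting space along their bisecting hyperplane gives

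$$
\mathbb P(X\in A,\,X'\in A')=\int\frac{\rho_A\,\rho_{A'}}{\rho_t}\le\int\min(\rho_A,\rho_{A'})\le\big(\pi(A)+\pi(A')\big)e^{-x^2/2}.
$$

Summing over pairs of cells,

$$
\mathbb P\big(|X-X'|>4\sqrt\epsilon+2x\sqrt t\big)\le2\mathcal Ne^{-x^2/2}.
$$

Since $\|\operatorname{Cov}(X\mid Y_t)\|_{\rm op}\le\mathbb E[|X-X'|^2\mid Y_t]$, Jensen's inequality gives the bound $C(\log\mathcal N+q)$. ∎
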